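# Nonsingularity and Lipschitz Invertibility of the FB System for Symmetric Cone Programming with $C^{1,1}$ Data

Claude

*Autonomous unpublished manuscript*

We study the Fischer-Burmeister (FB) system for the Karush-Kuhn-Tucker (KKT) conditions, in slack form, of a nonlinear symmetric cone program whose data have only locally Lipschitz first derivatives. At a KKT point whose primal part is locally optimal, we prove that four conditions are equivalent: nonsingularity of Clarke's Jacobian of the FB system, coherent orientation of its B-subdifferential, constraint nondegeneracy with the strong second-order sufficient condition for all generalized Hessians, and strong regularity. This extends a theorem of Pan, Bi, and Chen for second-order cones and $C^2$ data. For $C^{1,1}$ data, local optimality cannot be omitted. At an arbitrary KKT point we prove instead that strong regularity is equivalent to Lipschitz invertibility of the FB system, and that the two Lipschitz moduli satisfy $\kappa\le\kappa_{\rm FB}\le3\kappa+2$.

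## 1. Introduction

Let $\mathbb V$ be a Euclidean Jordan algebra and $\mathcal K$ its cone of squares. The nonlinear symmetric cone program, written with a slack variable, is

$$\min_{\zeta\in\mathbb R^n,\ x\in\mathbb V} f(\zeta)\quad\text{s.t.}\quad h(\zeta)=0,\quad g(\zeta)-x=0,\quad x\in\mathcal K. \tag{1}$$

Here $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$, and $g:\mathbb R^n\to\mathbb V$ are of class $C^{1,1}$, that is, differentiable with locally Lipschitz derivatives. Second-order cone programming (SOCP) and semidefinite programming (SDP) are special cases. Data of this class arise from quadratic penalties and Moreau envelopes.

Put $w=(\zeta,\mu,s)$, $Cw:=s$, and $\psi(w):=f(\zeta)+\langle\mu,h(\zeta)\rangle+\langle s,g(\zeta)\rangle$. The Lagrangian of (1) is $\psi(w)-\langle Cw,x\rangle-\langle x,y\rangle$. For $r=(r_1,r_2,r_3)$, let $S(r)$ be the set of solutions $z=(w,x,y)$ of

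$$\nabla\psi(w)-C^*x=r_1,\qquad -Cw-y=r_2,\qquad -y\in\mathcal N_{\mathcal K}(x+r_3), \tag{2}$$

where $\mathcal N_{\mathcal K}$ is the normal cone. The KKT points are the elements of $S(0)$. With $\Pi$ the projection onto $\mathcal K$, the natural residual (NR) and FB functions

$$\phi_{\rm NR}(x,y):=x-\Pi(x-y),\qquad \phi_{\rm FB}(x,y):=x+y-\sqrt{x^2+y^2}$$

vanish exactly when $-y\in\mathcal N_{\mathcal K}(x)$ [14]. Hence the KKT points are the zeros of

$$E_{\rm FB}(z):=\big(\nabla\psi(w)-C^*x,\ -Cw-y,\ \phi_{\rm FB}(x,y)\big), \tag{3}$$

and also of the map $E_{\rm NR}$ defined in the same way with $\phi_{\rm NR}$.

Pan, Bi, and Chen [1, Theorem 23] considered a local minimizer of an SOCP with $C^2$ data that satisfies Robinson's constraint qualification. Building on [4, 6], they proved that strong regularity is equivalent to the nonsingularity of Clarke's Jacobian of $E_{\rm FB}$, to that of $E_{\rm NR}$, and to the strong second-order sufficient condition with constraint nondegeneracy. The SDP analogue is in [2, 5], the polyhedral case in [3], and the NR system of linear symmetric cone programs in [7]. The authors of [1] remarked that a common Jordan algebraic treatment of the FB results seemed difficult. More recently, the Aubin property was shown to be equivalent to strong regularity, at local minimizers in [8, 9] and at arbitrary KKT points of $C^2$-cone reducible programs in [10]; see also [11].

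These results on KKT systems all require second derivatives. For $C^{1,1}$ data, Kummer [19] and Klatte and Kummer [12] characterized strong regularity in ordinary nonlinear programming through Thibault derivatives and second-order conditions. Ouyang and Milzarek [13] recently treated metric regularity of definable prox-regular subdifferentials. Neither line of work concerns the FB system over a nonpolyhedral cone. One may therefore ask whether the theorem of [1] survives without second derivatives, and how the conditioning of the FB system compares with that of the problem itself.

We answer both questions for every symmetric cone and $C^{1,1}$ data. At a KKT point whose primal part is locally optimal, Theorem 16 shows that the four conditions of [1] remain equivalent when the second-order condition is imposed on all generalized Hessians. They are also equivalent to coherent orientation of the B-subdifferential and, if the first derivatives of the data are directionally differentiable, to the Aubin property. Example 17 shows that local optimality is needed. Theorem 11 gives what remains true at every KKT point: strong regularity is equivalent to Lipschitz invertibility of $E_{\rm FB}$. Moreover, if $\kappa$ is the Lipschitz modulus of $S$, then the inverse of $E_{\rm FB}$ has modulus between $\kappa$ and $3\kappa+2$, regardless of the cone, the dimension, and the data.

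Throughout, all spaces are finite dimensional and products carry the Euclidean product norm. The symbols $^*$ and $^\dagger$ denote the adjoint and the pseudoinverse, and $\preceq$ is the semidefinite order. A direction in the space of $z$ is written $\Delta=(\Delta w,u,v)$.

## 2. Preliminary Results

For a locally Lipschitz map $F$, the B-subdifferential $\partial_BF(\bar z)$ consists of the limits of $F'(z_k)$ along differentiability points $z_k\to\bar z$. Its convex hull is Clarke's Jacobian $\partial F(\bar z)$. The Thibault derivative $D_*F(\bar z)(\Delta)$ is the set of limits of $[F(z_k+\tau_k\Delta)-F(z_k)]/\tau_k$ with $z_k\to\bar z$ and $\tau_k\downarrow0$.

**Definition 1.** A KKT point $\bar z$ is *strongly regular* if $S$ has a single-valued Lipschitz localization around $0$ for $\bar z$. The Lipschitz modulus of this localization at $0$ is denoted by $\kappa$. A locally Lipschitz map $F:\mathbb R^N\to\mathbb R^N$ is *Lipschitz invertible* at $\bar z$ if $F^{-1}$ has such a localization around $F(\bar z)$ for $\bar z$. For $F=E_{\rm FB}$, its modulus is denoted by $\kappa_{\rm FB}$. The map $F$ is *coherently oriented* at $\bar z$ if all elements of $\partial_BF(\bar z)$ have nonzero determinants of the same sign.

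For $C^2$ data, this notion of strong regularity agrees with Robinson's [15]; see [16]. We next list the known results that will be used.

**Property 2.** Let $F$ be locally Lipschitz.

(a) The set $\partial F(\bar z)$ does not change if the points $z_k$ must avoid a given null set [18]. Also, $\partial_BF(\bar z)\Delta\subseteq D_*F(\bar z)(\Delta)\subseteq\partial F(\bar z)\Delta$ [12].

(b) A map $F:\mathbb R^N\to\mathbb R^N$ is Lipschitz invertible at $\bar z$ if and only if there is a constant $c$ with $\|\Delta\|\le c\|\rho\|$ whenever $\rho\in D_*F(\bar z)(\Delta)$. The least such $c$ is the modulus of the inverse [12, 19]. In particular, nonsingularity of all elements of $\partial F(\bar z)$ is sufficient [17].

**Property 3.** Let $F$ map a domain of $\mathbb R^N$ continuously into $\mathbb R^N$. Call $F$ *discrete* if its fibers consist of isolated points.

(a) If $F$ is locally Lipschitz and coherently oriented at $\bar z$, then it is discrete and open near $\bar z$. This is Reshetnyak's theorem [20, Theorem I.4.1], since $F$ is then quasiregular near $\bar z$ up to a reflection. The case $N=1$ is elementary.

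(b) If $F$ is discrete and open, then its local degree is nonzero and has the same sign at all points, and $F$ is injective near each point of degree $\pm1$ [20, 21].

(c) The gradient of a $C^1$ function has local degree $1$ at an isolated critical point that is a local minimizer [22].

(d) If $F$ is locally Lipschitz and directionally differentiable, and $F^{-1}$ has the Aubin property at $F(\bar z)$ for $\bar z$, then $F$ is discrete near $\bar z$ ([23]; see also [10, Lemma 2.9]).

At a point where $F'$ exists and is nonsingular, the local degree is the sign of $\det F'$. Hence, by Property 3(b), a Lipschitz invertible map is coherently oriented. Such a map is differentiable at $z$ exactly when its inverse is differentiable at $F(z)$, so

$$\partial_BF^{-1}(F(\bar z))=\{W^{-1}:W\in\partial_BF(\bar z)\}. \tag{4}$$

We take the following facts on Jordan algebras from [24]. Let $e$ be the identity of $\mathbb V$. The operators $L_x:y\mapsto x\circ y$ and $P_x:=2L_x^2-L_{x^2}$ are symmetric, with $P_xe=x^2$ and $P_x\mathcal K\subseteq\mathcal K$. If $x\in\mathcal K$, then $L_x\succeq0$. If $x\in\operatorname{int}\mathcal K$, then $L_x$ and $P_x$ are positive definite and $P_x^{-1}=P_{x^{-1}}$.

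Each $a\in\mathbb V$ has a spectral decomposition $a=\sum a_ic_i$ in a Jordan frame $\{c_i\}$. In the associated orthogonal Peirce decomposition $\mathbb V=\bigoplus_{i\le j}\mathbb V_{ij}$, one has $\mathbb V_{ii}=\mathbb Rc_i$, and $L_a$ acts on $\mathbb V_{ij}$ as multiplication by $(a_i+a_j)/2$. For an idempotent $c$, the eigenspaces $\mathbb V(c,\lambda)$ of $L_c$, where $\lambda\in\{0,\frac12,1\}$, satisfy $\mathbb V(c,1)\circ\mathbb V(c,0)=\{0\}$.

Estimates of the next type are known; see [25] and [1, Lemma 4] for second-order cones and [26, 27] for symmetric cones. We include a short proof.

**Lemma 4.** *If $\theta\in\operatorname{int}\mathcal K$ and $\theta^2-x^2-y^2\in\mathcal K$, then $\|[L_\theta^{-1}L_x\ \ L_\theta^{-1}L_y]\|\le1$. Consequently, $(x,y)\mapsto\sqrt{x^2+y^2}$ is nonexpansive.*

*Proof.* The operator $T=P_\theta^{-1}(P_x+P_y)$ maps $\mathcal K$ into itself, and $e-Te\in\mathcal K$. It therefore preserves $(e-\mathcal K)\cap(\mathcal K-e)$, a bounded neighborhood of $0$, so its spectral radius is at most $1$. Since $T$ is similar to $P_\theta^{-1/2}(P_x+P_y)P_\theta^{-1/2}$, we get $P_x+P_y\preceq P_\theta$. Adding $L_{x^2}+L_{y^2}\preceq L_{\theta^2}$ gives $L_x^2+L_y^2\preceq L_\theta^2$, which is the first assertion.

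For $\varepsilon>0$, the map $\theta=\sqrt{x^2+y^2+\varepsilon e}$ is smooth in $(x,y)$, with derivative $[L_\theta^{-1}L_x\ \ L_\theta^{-1}L_y]$. It is thus nonexpansive, and we let $\varepsilon\downarrow0$. □

## 3. Clarke's Jacobian and B-Subdifferential

From now on, $\bar z=(\bar w,\bar x,\bar y)$ is a fixed KKT point. The spectral decomposition of $\bar x-\bar y$ gives $\bar x=\sum_{i\in\alpha}\bar x_ic_i$ and $\bar y=\sum_{i\in\gamma}\bar y_ic_i$, with positive coefficients and disjoint index sets $\alpha,\gamma$. Let $\beta$ contain the remaining indices. Write $\mathbb V_{\alpha\gamma}$ for the sum of the Peirce spaces with one index in $\alpha$ and the other in $\gamma$, and similarly for other pairs. Put

$$\mathbb B:=\mathbb V_{\beta\beta}=\ker L_{\bar x+\bar y},\qquad \mathbb T:=\mathbb V_{\alpha\alpha}\oplus\mathbb V_{\alpha\beta}\oplus\mathbb V_{\alpha\gamma}=\operatorname{range}L_{\bar x},$$

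$$A:=L_{\bar x+\bar y}^\dagger L_{\bar x},\qquad \Gamma:=L_{\bar y}L_{\bar x}^\dagger .$$

Let $I_\beta$ be the orthogonal projector onto $\mathbb B$ and $u_\beta:=I_\beta u$, and let $v_{\mathbb T}$ be the projection of $v$ onto $\mathbb T$. The operators $A$ and $\Gamma$ act by scalars on each Peirce space. Inspection of these scalars shows that $0\preceq A\preceq I$, that $\operatorname{range}A=\mathbb T$, that $\Gamma$ vanishes on $\mathbb V_{\alpha\gamma}^\perp$, and that $I-A=A\Gamma$ on $\mathbb T$. It also shows that

$$L_{\bar y}u+L_{\bar x}v=0\iff (I-A)u+Av=u_\beta\iff u\in\mathbb T\oplus\mathbb B,\ \ v_{\mathbb T}=-\Gamma u. \tag{5}$$

The next proposition extends Propositions 16 and 18 of [1] to all symmetric cones. Its proof does not require a formula for the generalized Jacobian.

**Proposition 5.** *Let $[U\ V]\in\partial\phi_{\rm FB}(\bar x,\bar y)$. Then $\|[I-U\ \ I-V]\|\le1$, and*

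$$Uu+Vv=0\ \Longrightarrow\ L_{\bar y}u+L_{\bar x}v=0\ \text{ and }\ \langle u_\beta,v_\beta\rangle\le0 .$$

*Proof.* Put $X=I-U$, $Y=I-V$, $\bar\theta=\bar x+\bar y$, and $c=\sum_{i\notin\beta}c_i$, so that $\mathbb B=\mathbb V(c,0)$. We claim that

(i) $\|[X\ Y]\|\le1$;

(ii) $L_{\bar\theta}X=L_{\bar x}$ and $L_{\bar\theta}Y=L_{\bar y}$;

(iii) $X$ and $Y$ map $\mathbb V(c,1)$ into $\mathbb B^\perp$.

These properties are preserved by convex combinations. The pairs with $x^2+y^2\notin\operatorname{int}\mathcal K$ form the zero set of a nonzero polynomial. By Property 2(a), we may thus assume that $[X\ Y]$ is the limit of $[L_{\theta_k}^{-1}L_{x_k}\ \ L_{\theta_k}^{-1}L_{y_k}]$, where $(x_k,y_k)\to(\bar x,\bar y)$ and $\theta_k=\sqrt{x_k^2+y_k^2}\in\operatorname{int}\mathcal K$. Lemma 4 gives (i), and $\theta_k\to\bar\theta$ gives (ii).

Claim (iii) is trivial if $\bar\theta=0$. Otherwise, let $c^k$ be the sum of those spectral idempotents of $\theta_k$ whose eigenvalues exceed half the least positive eigenvalue of $\bar\theta$. Then $c^k\to c$. The operator $L_{\theta_k}^{-1}$ preserves $\mathbb V(c^k,0)$. So, for $a\in\mathbb V(c^k,1)$ and $b\in\mathbb V(c^k,0)$,

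$$\langle L_{\theta_k}^{-1}L_{x_k}a,b\rangle=\langle x_k,\ a\circ L_{\theta_k}^{-1}b\rangle=0,$$

and likewise with $y_k$. The projectors onto these eigenspaces are fixed polynomials in $L_{c^k}$, so (iii) follows in the limit.

Now let $Uu+Vv=0$, that is, $Xu+Yv=u+v$. Applying $L_{\bar\theta}$ and using (ii) gives $L_{\bar y}u+L_{\bar x}v=0$. Obtain $u',v'$ from $u,v$ by deleting the components in $\mathbb V(c,1)$, and put $\delta=Xu'+Yv'-u'-v'$. By (ii), $L_{\bar\theta}\delta=-(L_{\bar y}u'+L_{\bar x}v')=0$, so $\delta\in\mathbb B$. By (iii), applied to the deleted components, $\delta\perp\mathbb B$. Thus $\delta=0$.

Now (i) yields $\|u'+v'\|^2\le\|u'\|^2+\|v'\|^2$, that is, $\langle u',v'\rangle\le0$. By (5), $v$ has no component in $\mathbb V_{\alpha\beta}$ and $u$ has none in $\mathbb V_{\beta\gamma}$. Hence $\langle u',v'\rangle=\langle u_\beta,v_\beta\rangle$. □

For $\omega\in\mathbb V$, write $\omega_\pm=\Pi(\pm\omega)$ and $|\omega|=\sqrt{\omega^2}$. Since $\Pi(\omega)=(\omega+|\omega|)/2$, the map $\Pi$ is smooth near each invertible $\omega$, and $\Pi'(\omega)=L_{|\omega|}^{-1}L_{\omega_+}$. Let $\mathcal P$ be the closed set of operators $\Lambda$ on $\mathbb B$, extended by zero on $\mathbb B^\perp$, such that $\Pi'(\omega_k)\to A+\Lambda$ for some invertible $\omega_k\to\bar x-\bar y$. Part (a) of the next lemma follows the argument of [1, Lemma 14].

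**Lemma 6.** (a) *One has $\partial\phi_{\rm NR}(\bar x,\bar y)\subseteq\partial\phi_{\rm FB}(\bar x,\bar y)$. For $\Lambda\in\mathcal P$, the operator $[I-A-\Lambda\ \ A+\Lambda]$ lies in both $\partial_B\phi_{\rm NR}(\bar x,\bar y)$ and $\partial_B\phi_{\rm FB}(\bar x,\bar y)$.*

(b) *The operators $0$ and $I_\beta$ belong to $\mathcal P$. They are joined by a continuous path of positive semidefinite operators, each of which lies in $\mathcal P$ or on a segment whose endpoints lie in $\mathcal P$ and differ by an operator of rank one.*

*Proof.* (a) If $\omega=x-y$ is invertible, then $\phi_{\rm NR}'(x,y)$ and $\phi'_{\rm FB}(\omega_+,\omega_-)$ both equal $[I-\Pi'(\omega)\ \ \Pi'(\omega)]$. Also, $(\omega_+,\omega_-)\to(\bar x,\bar y)$ as $\omega\to\bar x-\bar y$. Both assertions follow, the first by Property 2(a).

(b) Number the indices so that $\beta=\{1,\dots,b\}$. For noninteger $t$, take $\omega=\bar x-\bar y+\varepsilon\sum_{i\in\beta}(t-i)c_i$ and let $\varepsilon\downarrow0$. Then $\Pi'(\omega)\to A+\Lambda_t$, where $\Lambda_t$ acts on $\mathbb V_{ij}$, for $i,j\in\beta$, as multiplication by

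$$\frac{(t-i)_++(t-j)_+}{|t-i|+|t-j|}.$$

Thus $\Lambda_t\in\mathcal P$, with $\Lambda_t=0$ for $t<1$ and $\Lambda_t=I_\beta$ for $t>b$. For $i\ne j$, the multiplier extends continuously to all $t$. The only jumps of $\Lambda_t$ therefore occur at $t=i$, on the one-dimensional space $\mathbb V_{ii}$. Filling them with segments gives the path. □

## 4. Lipschitz Invertibility

This section does not assume local optimality. Let $\mathcal M:=\partial_B\nabla\psi(\bar w)$, a compact set of symmetric operators, and define

$$W(M,U,V)\Delta:=(M\Delta w-C^*u,\ -C\Delta w-v,\ Uu+Vv).$$

The two nonsmooth terms in (3) depend on separate variables. Hence $\partial_BE_{\rm FB}(\bar z)$ consists of all $W(M,U,V)$ with $M\in\mathcal M$ and $[U\ V]\in\partial_B\phi_{\rm FB}(\bar x,\bar y)$. Clarke's Jacobian is obtained by replacing both sets with their convex hulls. The same holds for $E_{\rm NR}$.

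For an operator $\Lambda$ on $\mathbb B$, put $W_\Lambda(M):=W(M,I-A-\Lambda,A+\Lambda)$, and write $W_1$ for $W_{I_\beta}$. By Lemma 6(a),

$$W_\Lambda(M)\in\partial_BE_{\rm FB}(\bar z)\cap\partial_BE_{\rm NR}(\bar z)\qquad(M\in\mathcal M,\ \Lambda\in\mathcal P). \tag{6}$$

We also use the map obtained by freezing the complementarity condition:

$$G(z):=\big(\nabla\psi(w)-C^*x,\ -Cw-y,\ (I-A)(x-\bar x)+A(y-\bar y)\big).$$

Its B-subdifferential at $\bar z$ is $\{W_0(M):M\in\mathcal M\}$.

Whenever the inverses exist, define

$$T_\Lambda r:=W_\Lambda(M)^{-1}\big(r_1,r_2,-(I-A-\Lambda)r_3\big),\qquad Rp:=W_0(M)^{-1}(0,0,p)\quad(p\in\mathbb B),$$

and write $T_1$ for $T_{I_\beta}$. Let $Q=Q(M):\mathbb B\to\mathbb B$ send $p$ to the component $v_\beta$ of $Rp$. Given $\Delta$ and $r$, we always write $\tilde u:=u+r_3$. By (5), $\Delta=T_0r+Rp$ is the unique solution of

$$M\Delta w-C^*u=r_1,\quad -C\Delta w-v=r_2,\quad L_{\bar y}\tilde u+L_{\bar x}v=0,\quad \tilde u_\beta=p. \tag{7}$$

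Replacing the last equation by $v_\beta=0$ gives the system that defines $T_1r$.

**Lemma 7.** *Let $M\in\mathcal M$ with $W_0(M)$ nonsingular. Then $T_0$ and $Q$ are symmetric, the solution of (7) satisfies $v_\beta=Qp-R^*r$, and*

$$\det W_\Lambda(M)=\det W_0(M)\cdot\det{}_{\mathbb B}\big(I_\beta+\Lambda(Q-I_\beta)\big). \tag{8}$$

*If $Q$ is nonsingular, then $T_1=T_0+RQ^{-1}R^*$.*

*Proof.* Let $\Delta,\Delta'$ solve (7) for $(r,p)$ and $(r',p')$. The symmetry of $M$ gives

$$\langle r,\Delta'\rangle-\langle r',\Delta\rangle=\langle\tilde u,v'\rangle-\langle\tilde u',v\rangle=\langle p,v'_\beta\rangle-\langle p',v_\beta\rangle .$$

In the last step, the components outside $\mathbb B$ cancel by (5) and the symmetry of $\Gamma$. Taking $p=p'=0$ shows that $T_0$ is symmetric, and taking $r=r'=0$ shows that $Q$ is symmetric. Taking $p=0$ and $r'=0$ shows that the component $v_\beta$ of $T_0r$ is $-R^*r$. This proves the formula for $v_\beta$, and solving $v_\beta=0$ gives the one for $T_1$. Finally, $(W_\Lambda-W_0)\Delta=(0,0,\Lambda(v-u))$, so (8) follows from the identity $\det(I+XY)=\det(I+YX)$. □

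**Lemma 8.** *If $E_{\rm FB}$ or $E_{\rm NR}$ is coherently oriented at $\bar z$, then $W_0(M)$ is nonsingular and $Q(M)$ is positive definite for every $M\in\mathcal M$.*

*Proof.* By (6), $W_0(M)$ is nonsingular, and the last factor in (8) is positive for $\Lambda\in\mathcal P$. This factor is affine along segments of rank one, so it is positive along the path of Lemma 6(b). It equals the determinant of the symmetric operator $I_\beta+\Lambda^{1/2}(Q-I_\beta)\Lambda^{1/2}$. Along the path, this operator moves continuously from $I_\beta$ to $Q$ and is never singular. Hence $Q$ is positive definite. □

Call $(\Delta,r)$ a *secant pair* if

$$r_1+C^*u\in D_*\nabla\psi(\bar w)(\Delta w),\qquad r_2=-C\Delta w-v.$$

By Property 2(a), this holds whenever the first two equations of (7) hold for some $M\in\mathcal M$.

**Lemma 9.** *Let $\bar z$ be strongly regular and $\Lambda\in\mathcal P$. Every secant pair with $(I-A-\Lambda)\tilde u+(A+\Lambda)v=0$ satisfies $\|\Delta\|\le\kappa\|r\|$.*

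*Proof.* Choose $w_k\to\bar w$ and $\tau_k\downarrow0$ with $[\nabla\psi(w_k+\tau_k\Delta w)-\nabla\psi(w_k)]/\tau_k\to r_1+C^*u$. Put $\delta=\tilde u-v$, so that $\tilde u=(A+\Lambda)\delta$. Fix $\kappa'>\kappa$ and an invertible $\omega$ close to $\bar x-\bar y$, and let

$$x(\tau)=\Pi(\omega+\tau\delta),\qquad y(\tau)=x(\tau)-\omega-\tau\delta.$$

Then $-y(\tau)\in\mathcal N_{\mathcal K}(x(\tau))$. The points

$$z_k=(w_k,x(0),y(0)),\qquad \hat z_k=(w_k+\tau_k\Delta w,\ x(\tau_k)-\tau_kr_3,\ y(\tau_k))$$

therefore solve (2) for parameters $r^k,\hat r^k$ whose third components are $0$ and $\tau_kr_3$. If $\omega$ is close enough to $\bar x-\bar y$ and $k$ is large, then $\|\hat z_k-z_k\|\le\kappa'\|\hat r^k-r^k\|$.

Divide by $\tau_k$ and let $k\to\infty$, using $x'(0)=\Pi'(\omega)\delta$. Then let $\omega\to\bar x-\bar y$ so that $\Pi'(\omega)\to A+\Lambda$. The two difference quotients tend to $\Delta$ and $r$. Thus $\|\Delta\|\le\kappa'\|r\|$ for every $\kappa'>\kappa$. □

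The following inequality is the main tool of this section. It is preserved under convex combinations of solutions, which allows us to pass from limiting Hessians to difference quotients.

**Proposition 10.** *Suppose that $G$ is Lipschitz invertible at $\bar z$ and that $Q(M)$ is positive definite for all $M\in\mathcal M$. Put $\kappa_0:=\max_{M\in\mathcal M}\max\{\|T_0\|,\|T_1\|\}$. Then every secant pair with $L_{\bar y}\tilde u+L_{\bar x}v=0$ satisfies*

$$\|\Delta\|^2\le\kappa_0^2\|r\|^2+2\kappa_0\langle\tilde u_\beta,v_\beta\rangle . \tag{9}$$

*Proof.* Each $W_0(M)$ is nonsingular by (4), and $0<\kappa_0<\infty$ by compactness. First let $\Delta$ solve (7) for some $M\in\mathcal M$. For any vector $\xi$, put $a=(\xi+r)/2$ and $b=(\xi-r)/2$. By Lemma 7,

$$\begin{aligned}\langle\xi,\Delta\rangle-\langle p,v_\beta\rangle&=\langle a,T_0a\rangle-\langle b,T_0b\rangle+2\langle R^*a,p\rangle-\langle p,Qp\rangle\\&\le\langle a,T_0a\rangle-\langle b,T_0b\rangle+\langle R^*a,Q^{-1}R^*a\rangle\\&=\langle a,T_1a\rangle-\langle b,T_0b\rangle\ \le\ \tfrac{\kappa_0}{2}\big(\|\xi\|^2+\|r\|^2\big).\end{aligned}$$

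The choice $\xi=\Delta/\kappa_0$ gives (9).

For a general secant pair with $L_{\bar y}\tilde u+L_{\bar x}v=0$, put $p=\tilde u_\beta$ and $\rho=(r_1,r_2,p-(I-A)r_3)$. By (5), $\rho\in D_*G(\bar z)(\Delta)$, and hence $\Delta\in D_*G^{-1}(0)(\rho)$. Property 2(a) and (4) show that $\Delta$ is a convex combination of vectors $W_0(M_i)^{-1}\rho$ with $M_i\in\mathcal M$. Each of these solves (7) with the same $r$ and $p$. For fixed $r$ and $p$, the left side of (9) is convex in $\Delta$ and the right side is affine. So (9) holds. □

Before the first main result, we record two identities that follow directly from the definitions:

$$z\in S(r)\iff E_{\rm FB}(w,x+r_3,y)=(r_1-C^*r_3,\ r_2,\ 0), \tag{10}$$

$$E_{\rm NR}^{-1}(\rho)=S(\rho_1,\ \rho_2+\rho_3,\ -\rho_3)+(0,0,\rho_3). \tag{11}$$

By (11), $\bar z$ is strongly regular if and only if $E_{\rm NR}$ is Lipschitz invertible at $\bar z$.

**Theorem 11.** *Let $\bar z$ be any KKT point of problem (1) with $C^{1,1}$ data. The following statements are equivalent.*

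(a) *$\bar z$ is strongly regular.*

(b) *$E_{\rm FB}$ is Lipschitz invertible at $\bar z$.*

(c) *$G$ is Lipschitz invertible at $\bar z$, and $Q(M)$ is positive definite for every $M\in\mathcal M$.*

*When they hold,*

$$\kappa\le\kappa_{\rm FB}\le3\kappa+2 .$$

*Moreover, $\|W^{-1}\|\le3\kappa+2$ for every $W\in\partial_BE_{\rm FB}(\bar z)$, and for every $W\in\partial E_{\rm FB}(\bar z)$ if the data are $C^2$.*

*Proof.* The implication (b) ⇒ (a) follows from (10).

(a) ⇒ (c). If $0\in D_*G(\bar z)(\Delta)$, then Lemma 9 with $\Lambda=0$ and $r=0$ gives $\Delta=0$. Since $D_*G(\bar z)$ is positively homogeneous with closed graph, Property 2(b) shows that $G$ is Lipschitz invertible. The map $E_{\rm NR}$ is Lipschitz invertible by (11), hence coherently oriented, so Lemma 8 applies.

(c) ⇒ (b). Suppose that $\Delta$ and $\rho$ satisfy

$$\rho_1+C^*u\in D_*\nabla\psi(\bar w)(\Delta w),\qquad\rho_2=-C\Delta w-v,\qquad\rho_3=Uu+Vv \tag{12}$$

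for some $[U\ V]\in\partial\phi_{\rm FB}(\bar x,\bar y)$. Proposition 5 gives $\|2I-U-V\|\le\sqrt2$. Thus $a:=(U+V)^{-1}\rho_3$ exists, and $\|a\|\le\|\rho_3\|/(2-\sqrt2)$. The vectors

$$\Delta'=(\Delta w,\ u,\ v-a),\qquad r=(\rho_1,\ \rho_2+a,\ -a)$$

form a secant pair, and $U(u+r_3)+V(v-a)=0$. Propositions 5 and 10 now give $\|\Delta'\|\le\kappa_0\|r\|$. Since $\|r\|\le\|(\rho_1,\rho_2)\|+(1+\sqrt2)\|\rho_3\|\le3\|\rho\|$ and $\|a\|\le2\|\rho\|$, we obtain

$$\|\Delta\|\le(3\kappa_0+2)\|\rho\|. \tag{13}$$

By Property 2(a), (12) holds whenever $\rho\in D_*E_{\rm FB}(\bar z)(\Delta)$. Hence (b) holds, with $\kappa_{\rm FB}\le3\kappa_0+2$.

It remains to prove the estimates. We first show that $\kappa=\kappa_0$. Lemma 9, applied to the pairs $(T_0r,r)$ and $(T_1r,r)$, gives $\kappa_0\le\kappa$. Conversely, normalized differences of points on the graph of $S$ yield in the limit a secant pair with $\|r\|=1$ and $\|\Delta\|=\kappa$. Because $\phi_{\rm FB}(x+r_3,y)$ vanishes on that graph, we have $0\in D_*\phi_{\rm FB}(\bar x,\bar y)(\tilde u,v)$. Property 2(a) and Propositions 5 and 10 then give $\kappa\le\kappa_0$.

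Next, (6) and Property 2 show that $W_0(M)^{-1}$ and $W_1(M)^{-1}$ have norm at most $\kappa_{\rm FB}$. Since $I-A$ and $I-A-I_\beta$ have norm at most $1$, it follows that $\kappa_0\le\kappa_{\rm FB}$.

Finally, (12) holds for $\rho=W(M,U,V)\Delta$ with any $M\in\mathcal M$ and $[U\ V]\in\partial\phi_{\rm FB}(\bar x,\bar y)$. So (13) bounds the inverses of all these operators. They include all elements of $\partial_BE_{\rm FB}(\bar z)$, and all elements of $\partial E_{\rm FB}(\bar z)$ when $\mathcal M$ is a singleton. □

## 5. Nonsingularity Conditions

We now turn to Clarke's Jacobian, in which the limiting Hessians are also averaged. Write $\bar w=(\bar\zeta,\bar\mu,\bar s)$, $\ell:=\psi(\cdot,\bar\mu,\bar s)$, $h':=h'(\bar\zeta)$, and $g':=g'(\bar\zeta)$. The KKT conditions give $\bar s=-\bar y$ and $\nabla\ell(\bar\zeta)=0$. Put

$$M(H):=\begin{pmatrix}H&h'^*&g'^*\\h'&0&0\\g'&0&0\end{pmatrix}.$$

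The map $w\mapsto\nabla\psi(w)-(\nabla\ell(\zeta),0,0)$ is strictly differentiable at $\bar w$, with derivative $M(0)$. Also, $\nabla\psi$ is differentiable at $(\zeta,\bar\mu,\bar s)$ whenever $\nabla\ell$ is differentiable at $\zeta$. With Property 2(a), this gives

$$\{M(H):H\in\partial_B\nabla\ell(\bar\zeta)\}\subseteq\mathcal M,\qquad \partial\nabla\psi(\bar w)=\{M(H):H\in\partial\nabla\ell(\bar\zeta)\}. \tag{14}$$

**Definition 12.** *Constraint nondegeneracy* holds if the operator $B:\mathbb R^n\times\mathbb T\to\mathbb R^m\times\mathbb V$ given by $B(d,u):=(h'd,\ g'd-u)$ is onto.

**Definition 13.** Let $\mathcal C_1:=\{d:h'd=0,\ g'd\in\mathbb T\oplus\mathbb B\}$ and

$$q_H(d,d'):=\langle Hd,d'\rangle+\langle\Gamma g'd,\ g'd'\rangle .$$

The *strong second-order sufficient condition* holds if $q_H$ is positive definite on $\mathcal C_1$ for every $H\in\partial\nabla\ell(\bar\zeta)$.

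For $C^2$ data and a product of second-order cones, these are the conditions of [1, Definitions 19 and 21]. Indeed, $\mathbb T$ is then the space (119) of [1], $\mathcal C_1$ is the space (125) with the slack variable eliminated, and the second term of $q_H$ agrees on $\mathcal C_1$ with the curvature term (124).

For $\Delta w=(d,\Delta\mu,\Delta s)$, the equations $M(H)\Delta w=C^*u$ and $C\Delta w=-v$ read

$$Hd+h'^*\Delta\mu-g'^*v=0,\qquad h'd=0,\qquad u=g'd,\qquad\Delta s=-v. \tag{15}$$

If also $L_{\bar y}u+L_{\bar x}v=0$, then (5) and (15) imply

$$d\in\mathcal C_1,\qquad q_H(d,d')=\langle v_\beta,(g'd')_\beta\rangle\quad\text{for all }d'\in\mathcal C_1. \tag{16}$$

Sufficiency now follows the scheme of [5] and [1, Proposition 22].

**Proposition 14.** *Under constraint nondegeneracy and the strong second-order sufficient condition, every element of $\partial E_{\rm FB}(\bar z)$ is nonsingular.*

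*Proof.* By (14), such an element is $W(M(H),U,V)$ with $H\in\partial\nabla\ell(\bar\zeta)$. Let $\Delta$ lie in its kernel. Then (15) holds, and Proposition 5 and (16) give $q_H(d,d)=\langle v_\beta,u_\beta\rangle\le0$. Thus $d=0$ and $u=0$. By (5), $v\perp\mathbb T$. Together with (15), this says that $B^*(\Delta\mu,-v)=0$. Nondegeneracy gives $\Delta\mu=0$ and $v=0$, so $\Delta=0$. □

For the converse, local optimality must be turned into a statement about *all* limiting Hessians. This is done by a degree argument, given as Lemma A.1 in the Appendix.

**Proposition 15.** *Let $(\bar\zeta,\bar x)$ be locally optimal for (1). If $E_{\rm FB}$ or $E_{\rm NR}$ is coherently oriented at $\bar z$, then constraint nondegeneracy and the strong second-order sufficient condition hold.*

*Proof.* We proceed in three steps, with $H\in\partial_B\nabla\ell(\bar\zeta)$.

*Step 1 (nondegeneracy).* In $W_0(M(H))$, eliminate $v$ by means of the block row $-\Delta s-v$. The last block row becomes $(I-A)u-A\Delta s$. Its component in $\mathbb T^\perp$ equals that of $u$, and its component in $\mathbb T$ is $A(\Gamma u-\Delta s_{\mathbb T})$. Eliminating the component of $u$ in $\mathbb T^\perp$, we find that $\det W_0(M(H))$ equals a nonzero constant, independent of $H$, times

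$$\det\begin{pmatrix}\widehat H&B^*\\B&0\end{pmatrix},\qquad\text{where }\widehat H:=\operatorname{diag}(H,\Gamma|_{\mathbb T}). \tag{17}$$

By (6) and (14), the determinants (17) are nonzero and have the same sign for all $H$. In particular, $B$ is onto.

*Step 2 (positivity on a smaller subspace).* For $u\in\mathbb T$, put $a=\frac12L_{\bar x}^\dagger u$ and

$$\chi(u):=P_{e+a}\bar x=\bar x+u+P_a\bar x .$$

Then $\chi(u)\in\mathcal K$. Since $\bar x\circ\bar y=0$ and $\bar y\perp\mathbb T$,

$$\langle\bar y,\chi(u)\rangle=2\langle L_{\bar y}a,L_{\bar x}a\rangle=\tfrac12\langle u,\Gamma u\rangle .$$

Define

$$F(\zeta,u):=\ell(\zeta)+\tfrac12\langle u,\Gamma u\rangle,\qquad \Xi(\zeta,u):=(h(\zeta),\ g(\zeta)-\chi(u)).$$

If $\Xi(\zeta,u)=0$, then $(\zeta,\chi(u))$ is feasible for (1) and $F(\zeta,u)=f(\zeta)$. So $(\bar\zeta,0)$ locally minimizes $F$ subject to $\Xi=0$. At this point, $\nabla F=0$ and $\Xi'=B$, and $\partial_B\nabla F$ consists of the operators $\widehat H$. By Step 1 and Lemma A.1, each $\widehat H$ is positive definite on $\ker B$. Equivalently, $q_H$ is positive definite on $\mathcal C_0:=\{d:h'd=0,\ g'd\in\mathbb T\}$.

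*Step 3 (positivity on $\mathcal C_1$).* Let $d\in\mathcal C_1$ and $p=(g'd)_\beta$. Let $d^p$ be the $\zeta$-component of $Rp$, formed with $M=M(H)$. By (16), $d^p\in\mathcal C_1$ and $q_H(d^p,d')=\langle Qp,(g'd')_\beta\rangle$ for all $d'\in\mathcal C_1$. Since $(g'd^p)_\beta=p$, the vector $d^0=d-d^p$ lies in $\mathcal C_0$, and

$$q_H(d,d)=q_H(d^0,d^0)+\langle p,Qp\rangle .$$

By Step 2 and Lemma 8, this is positive unless $d=0$. As $q_H$ is affine in $H$, positive definiteness extends to all $H\in\partial\nabla\ell(\bar\zeta)$. □

We can now state the second main result. For $C^2$ data and second-order cones, the equivalence of (a)–(d) is [1, Theorem 23], and the equivalence with the Aubin property is due to [8].

**Theorem 16.** *Let $\mathcal K$ be any symmetric cone, let $f,h,g$ be of class $C^{1,1}$, and let $\bar z$ be a KKT point of (1) such that $(\bar\zeta,\bar x)$ is locally optimal. The following statements are equivalent.*

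(a) *Constraint nondegeneracy and the strong second-order sufficient condition of Definition 13 hold.*

(b) *Every element of $\partial E_{\rm FB}(\bar z)$ is nonsingular.*

(c) *Every element of $\partial E_{\rm NR}(\bar z)$ is nonsingular.*

(d) *$\bar z$ is strongly regular.*

(e) *$E_{\rm FB}$ is coherently oriented at $\bar z$.*

(f) *$E_{\rm NR}$ is coherently oriented at $\bar z$.*

*If the first derivatives of $f,h,g$ are directionally differentiable near $\bar\zeta$, these statements are also equivalent to the following.*

(g) *$S$ has the Aubin property at $0$ for $\bar z$.*

*Proof.* Proposition 14 gives (a) ⇒ (b), and Lemma 6(a) gives (b) ⇒ (c). Property 2(b) and (11) give (c) ⇒ (d). Under (d), both $E_{\rm FB}$ and $E_{\rm NR}$ are Lipschitz invertible, by Theorem 11 and (11). Hence (e) and (f) hold. Each of these implies (a), by Proposition 15.

Clearly (d) implies (g). Under (g), identity (11) shows that $E_{\rm NR}^{-1}$ has the Aubin property. Thus $E_{\rm NR}$ is open at a linear rate near $\bar z$, and its derivatives there, where they exist, have uniformly bounded inverses. Since $\Pi$ is directionally differentiable [28], so is $E_{\rm NR}$ under the additional assumption. By Property 3(d), $E_{\rm NR}$ is discrete near $\bar z$, and Property 3(b) gives (f). □

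We close this section with two examples. In both, $\mathcal K=\mathbb R_+$ and there is no constraint $h$. The first shows that local optimality cannot be removed from Theorem 16, even for a piecewise quadratic objective.

**Example 17.** Let $n=2$, $g(\zeta)=\zeta_2$, $\bar z=0$, and

$$2f(\zeta)=-3\zeta_1^2+\zeta_2^2+(\zeta_1+\zeta_2)|\zeta_1+\zeta_2|-(\zeta_1-\zeta_2)|\zeta_1-\zeta_2|-2\zeta_2|\zeta_2| .$$

The Hessians on the six sectors of smoothness are

$$H_\pm=\begin{pmatrix}-3&\pm2\\\pm2&-1\end{pmatrix},\quad\begin{pmatrix}-3&\pm2\\\pm2&3\end{pmatrix},\quad H_0=\begin{pmatrix}-1&0\\0&1\end{pmatrix},\quad\begin{pmatrix}-5&0\\0&1\end{pmatrix}.$$

Each has $H_{11}\le-1$ and a negative determinant. Here $A=0$ and

$$G(z)=(\nabla f(\zeta)+(0,s),\ \zeta_2-x,\ -s-y,\ x).$$

This map is Lipschitz invertible because $\partial f/\partial\zeta_1$ is strongly decreasing in $\zeta_1$. Also, $Q(M(H))=\det H/H_{11}>0$ for all six Hessians. By Theorem 11, $\bar z$ is strongly regular.

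However, $H=\frac14H_++\frac14H_-+\frac12H_0=\operatorname{diag}(-2,0)$ belongs to $\partial\nabla f(0)$. The operator $W_1(M(H))$ lies in both Clarke Jacobians, and it annihilates the direction with $d=(0,1)$, $\Delta s=0$, $u=1$, $v=0$. Thus (d) holds, while (b) and (c) fail.

The second example shows that the sign condition in (e) and (f) cannot be omitted.

**Example 18.** Let $n=1$ and $g\equiv1$. Let $f$ be the even $C^{1,1}$ function with $f(0)=0$ such that, for all integers $k$, $f''=-1$ on $(4^{k},2\cdot4^{k})$ and $f''=2$ on $(2\cdot4^{k},4^{k+1})$. Then $f'(4^k)=4^k$ and $f'(2\cdot4^k)=0$, and $f'$ is positive at all other points of $(0,\infty)$. So $\bar\zeta=0$ is a strict global minimizer.

Since $\partial_B\nabla f(0)=\{-1,2\}$ and the cone constraint is inactive, all elements of $\partial_BE_{\rm FB}(\bar z)$ and $\partial_BE_{\rm NR}(\bar z)$ are nonsingular. But the points $\zeta=2\cdot4^k$ give KKT points that converge to $\bar z$ as $k\to-\infty$. Hence $\bar z$ is not strongly regular.

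## 6. Conclusions

At local minimizers, the characterization of strong regularity by Clarke's Jacobian of the FB system in slack form holds for all symmetric cones and needs only Lipschitz first derivatives. At other KKT points it can fail for such data. There, strong regularity is still equivalent to Lipschitz invertibility of the FB system, and it bounds the inverses of all elements of the B-subdifferential by $3\kappa+2$.

Two questions are left open. We have not determined the best constants in this bound. We also do not know whether (g) implies (d) in Theorem 16 without directional differentiability.

## Appendix

The convexity argument in the next proof is the index-zero case of a principle due to Šverák, which builds on a convexity criterion of Ball. Guerra and Tione [29] describe this history and extend the principle to all indices. We reduce the constrained problem to that case by a quadratic penalty.

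**Lemma A.1.** *Let $F:\mathbb R^N\to\mathbb R$ and $\Xi:\mathbb R^N\to\mathbb R^k$ be $C^{1,1}$ near $0$, with $\Xi(0)=0$ and $\nabla F(0)=0$, and put $B=\Xi'(0)$. Suppose that $0$ locally minimizes $F$ subject to $\Xi=0$. Suppose also that the matrices*

$$\begin{pmatrix}\widehat H&B^*\\B&0\end{pmatrix},\qquad\widehat H\in\partial_B\nabla F(0), \tag{A.1}$$

*have nonzero determinants of the same sign. Then every $\widehat H\in\partial_B\nabla F(0)$ is positive definite on $\ker B$.*

*Proof.* We may assume $F(0)=0$. For $\xi$ near $0$, let $\xi'$ be a nearest zero of $\Xi$. Then $\|\xi-\xi'\|\le\|\xi\|$ and $F(\xi')\ge0$. Since $B$ is onto, Lyusternik's theorem gives

$$\|\xi-\xi'\|=O(\|\Xi(\xi)\|)=O(\|B\xi\|+\|\xi\|^2).$$

On the segment from $\xi$ to $\xi'$, we have $\|\nabla F\|=O(\|\xi\|)$. Hence there is $b>0$ such that, near $0$,

$$F(\xi)\ge-b\|\xi\|\big(\|B\xi\|+\|\xi\|^2\big).$$

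For $\varepsilon>0$ and $t\ge2b^2/\varepsilon$, the function

$$\Phi(\xi):=F(\xi)+\tfrac\varepsilon2\|\xi\|^2+\tfrac t2\|B\xi\|^2$$

therefore satisfies $\Phi(\xi)\ge\frac\varepsilon4\|\xi\|^2-b\|\xi\|^3$. So $0$ is a strict local minimizer of $\Phi$. Moreover,

$$\det\begin{pmatrix}\widehat H+\varepsilon I&B^*\\B&-t^{-1}I\end{pmatrix}=(-t)^{-k}\det\big(\widehat H+\varepsilon I+tB^*B\big).$$

Because $\partial_B\nabla F(0)$ is compact, $\nabla\Phi$ is coherently oriented at $0$ for all small $\varepsilon$ and large $t$.

Fix such $\varepsilon$ and $t$, with $t\ge2b^2/\varepsilon$. By Property 3(a), $\nabla\Phi$ is discrete and open near $0$. By Property 3(c), its local degree at $0$ is $1$. By Property 3(b), it is injective on a closed ball $\mathcal U$ centered at $0$. Take $\mathcal U$ so small that $\Phi>0$ on its boundary.

For $\xi$ near $0$, the function $\Phi-\langle\nabla\Phi(\xi),\cdot\rangle$ attains its minimum over $\mathcal U$ at an interior point. At that point the gradient of $\Phi$ equals $\nabla\Phi(\xi)$, so the point is $\xi$ itself. Thus the Hessian of $\Phi$ is positive semidefinite wherever it exists near $0$. It follows that $\widehat H+\varepsilon I+tB^*B\succeq0$ for all $\widehat H\in\partial_B\nabla F(0)$. Restricting to $\ker B$ and letting $\varepsilon\downarrow0$, we see that $\widehat H$ is positive semidefinite on $\ker B$.

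Finally, suppose that $\xi\in\ker B$ and $\langle\xi,\widehat H\xi\rangle=0$. Then $\widehat H\xi\perp\ker B$, so $\widehat H\xi=-B^*\eta$ for some $\eta$. Hence $(\xi,\eta)$ lies in the kernel of (A.1), and $\xi=0$. □
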